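\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Rset}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathfrak R}
\newcommand{\AR}{\widetilde{\mathfrak R}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Adversarial Learning Guarantees in Arbitrary Norms\\
and a Characterization of Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear classifier whose weights are bounded in the dual of the attack
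norm generalizes robustly at its standard rate, in any dimension. Awasthi,
Frank and Mohri suggested dual-norm regularization for arbitrary norms and
asked for dimension-independent bounds for neural networks. We determine
for which norms one-hidden-layer ReLU networks admit such bounds.

Their adversarial Rademacher complexity decays polynomially in the sample
size $m$, independently of dimension and width, if and only if the norm has
nontrivial type and a shattering dimension that we introduce grows
polynomially. This criterion singles out Euclidean geometry: a normed space
$Z$ is an inner product space if and only if every subspace of $\ell_2(Z)$
has a polynomial rate. For every $r\neq2$ in $(1,\infty)$, confining an
$\ell_r$ adversary to a subspace can slow the rate from polynomial to
logarithmic. For Schatten-$r$ attacks, the rate is polynomial if the dual
exponent is an even integer and logarithmic otherwise. Among norms
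arbitrarily close to the Euclidean one, the worst rate is
$\Theta(1/\sqrt{\log m})$. At a fixed width $n$, it is $\Theta(m^{-1/2})$
for $n\le4$ and $\Theta(m^{-2/(n-1)})$ for $n\ge6$.
\end{abstract}

\section{Introduction}

Small, deliberately chosen changes to an input can alter the prediction of
a neural network \cite{szegedy}. Networks that resist such changes on their
training set often fail to resist them on new data \cite{schmidt}. Margin
bounds control this gap by the adversarial Rademacher complexity of the
hypothesis class \cite{khim,yin}.

For linear hypotheses this quantity is well understood. Awasthi, Frank and
Mohri \cite{afm} showed that, with $\ell_r$ perturbations and
$\ell_p$-bounded weights, the adversary contributes a dimension-dependent
term exactly when $p$ exceeds the dual exponent $r^*$. They obtained a
similar upper bound for one ReLU. For a network with $n$ hidden units in
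dimension $d$, however, their general bound is of order $\sqrt{dn/m}$ up to
a logarithm, even when $p=r^*$. Two of the questions they left open concern
us here. Is the dual norm the right regularizer against an arbitrary attack
norm? Can the dimension be removed from the bound for networks, perhaps by
means of a suitable notion of shattering?

We answer the two questions together. The answer depends on the exact shape
of the perturbation set. Changing the norm by one percent changes the
complexity of linear hypotheses, with or without an adversary, by a bounded
factor. For networks under attack, it can turn a polynomial sample size
into an exponential one.

\medskip\noindent\textbf{Our Contributions.}
We first find the worst case over norms (Theorem~\ref{th:worst}). With at
most four neurons, dual-norm regularization works for every norm: the
complexity is of the order of the Gaussian complexity of linear hypotheses
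plus $m^{-1/2}$. From six neurons on this fails, even for nearly Euclidean
norms, and we give the exact order of the loss.

We then treat each norm individually. We introduce the \emph{norm-shattering
dimension} and show that it bounds the adversarial complexity from above and
from below (Theorem~\ref{th:main}). This gives a necessary and sufficient
condition for a dimension-independent polynomial rate
(Corollary~\ref{cor:char}).

Finally, we prove that the condition holds for all subspaces of $\ell_2(Z)$
only when $Z$ is Euclidean (Theorem~\ref{th:hilbert}). We also decide it for
$\ell_r$ and the Schatten classes, and show that it fails on a subspace of
$\ell_r$ whenever $r\ne2$ (Theorem~\ref{th:classical}). That last result
concerns the very class studied in \cite{afm}, facing a \emph{weaker}
adversary.

\medskip\noindent\textbf{Comparison with Prior Work.}
For networks, \cite{khim,yin} bound surrogates of the adversarial loss.
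Direct bounds depend polynomially on the width or the dimension
\cite{afm,xiao22,mustafa}, or on the entrywise $\ell_1$ norms of the weight
matrices \cite{xiao24}. The lower bounds of \cite{yin,xiao22} come from
linear subclasses, so they show no dependence on the dimension when the
weights are bounded in the dual norm. Uniform convergence of the robust loss
was known to fail for specially constructed classes \cite{mhs}. Here the
class is the standard one and only the norm varies. Our lower bounds concern
uniform convergence and empirical risk minimization. They do not apply to
arbitrary learners, which can attain classical rates for VC classes
\cite{montasser,hanneke}.

Our shattering dimension is related to the metric entropy of the
finite-dimensional subspaces of a Banach space, studied by Pisier
\cite{pisier}, and to the size of subspace sketches \cite{lww}. The proof of
Theorem~\ref{th:worst}(c) adapts the device of storing bits in small bumps on
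a Euclidean ball \cite{bronshtein,pisier}. Even exponents are known to be
exceptional for sketching Schatten norms \cite{lw,yang}, and Regev and Vidick
\cite{rv} rule out dimension reduction in the nuclear norm at inverse
polynomial distortion. Our lower bounds for particular norms use branching
programs in the style of Barrington \cite{barrington}, built from the
self-correction of polynomials \cite{bf} in the form used by Cook and Mertz
\cite{cm}. The new steps are to make a norm evaluate such a program, and to
make the adversary of a shallow network evaluate the norm.

\section{Notation and Preliminaries}

Let $X\ne\{0\}$ be a real normed space with closed unit ball $B$. The dual
$X^*$ has norm $\|\cdot\|_*$ and unit ball $B_*$, and $w\cdot x$ denotes the
pairing. Infinite-dimensional spaces let us treat all dimensions at once: a
bound for $\ell_r$ is a bound for every $\ell_r^d$. The Euclidean ball is
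$B_2$, the real Schatten class is $S_r$, and $\ell_r(Z)$ is the space of
sequences in $Z$ with the group norm $(\sum_i\|z_i\|^r)^{1/r}$. The letters
$C,c$ denote positive constants that may change from line to line. We study
\[
\cF=\{x\mapsto w\cdot x: w\in B_*\},\qquad
\cG^n=\Big\{x\mapsto\sum_{j=1}^nu_j(w_j\cdot x)_+:\|u\|_1\le1,\ w_j\in B_*\Big\},
\]
and $\cG=\bigcup_n\cG^n$. For $X=\ell_r^d$, these are the classes of
\cite{afm} with $p=r^*$ and unit weight bounds. If $X$ is a subspace of
$\ell_r^d$, the Hahn--Banach theorem shows that they are the same classes,
with data and perturbations confined to $X$.

\medskip\noindent\textbf{Adversarial Complexity.}
Fix an attack radius $0<\e\le1/25$ and put
$\tilde f(x,y)=\inf_{\|s\|\le\e}yf(x+s)$. For a sample
$\cS=((x_i,y_i))_{i\le m}$ in $B\times\{\pm1\}$ and independent uniform signs
$\sigma_i$, let
\[
\R_\cS(\mathcal H)=\E\sup_{f\in\mathcal H}\frac1m\sum_{i}\sigma_if(x_i),\qquad
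\AR_\cS(\mathcal H)=\E\sup_{f\in\mathcal H}\frac1m\sum_{i}\sigma_i\tilde f(x_i,y_i).
\]
The Gaussian complexity $\mathfrak G_\cS$ is defined like $\R_\cS$ with
standard Gaussian multipliers. The worst cases over samples of size $m$ are
\[
\R_m(X)=\sup_\cS\R_\cS(\cF)=\sup_{x_i\in B}\E\Big\|\frac1m\sum_i\sigma_ix_i\Big\|,
\qquad \AR_m(X)=\sup_\cS\AR_\cS(\cG).
\]
We say that $X$ has a \emph{polynomial rate} if $\AR_m(X)=O(m^{-c})$ for some
$c>0$. It has a \emph{logarithmic rate} if
$(\log m)^{-C}\le\AR_m(X)\le(\log m)^{-c}$ for some $c,C>0$ and all large $m$.

Contraction \cite{lt} gives $\R_\cS(\cG)\le2\R_\cS(\cF)$. Also, as in
\cite{yin,afm},
\begin{equation}\label{eq:linear}
\R_\cS(\cF)\le\AR_\cS(\cF)
=\E\Big(\Big\|\frac1m\sum_i\sigma_iy_ix_i\Big\|-\frac\e m\sum_i\sigma_i\Big)_+
\le\R_\cS(\cF)+\frac{\e}{2\sqrt m}.
\end{equation}
Thus neither the hidden layer nor the adversary is costly alone.

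A theorem of Pisier, together with the self-duality of $B$-convexity, gives
the following dichotomy (see \cite{maurey}). Either $\R_m(X)=1$ for all $m$,
or $\R_m(X)+\R_m(X^*)=O(m^{-c})$ for some $c>0$. In the second case $X$ has
\emph{nontrivial type}. This case includes all subspaces of $\ell_r$ and of
$S_r$ for $1<r<\infty$ \cite{tj}.

\medskip\noindent\textbf{Shadows.}
For $W=(w_1,\dots,w_n)\in B_*^n$, write $Wx=(w_j\cdot x)_{j\le n}$. We call the
closure $K_W\subset[-1,1]^n$ of $W(B)$ a \emph{shadow} of $B$. Its support
function is $h_W(a)=\|\sum_ja_jw_j\|_*$. The network with parameters $(u,W)$
satisfies
\begin{equation}\label{eq:shadow}
\tilde f(x,y)=\Phi_{u,K_W}(Wx,y),\qquad\text{where}\quad
\Phi_{u,K}(z,y)=\min_{t\in K}\,y\sum_ju_j(z_j+\e t_j)_+.
\end{equation}
The weights therefore play two roles: they act on the data, and they select
a shadow. Our lower bounds all come from the second role.

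\section{Adversarial Rademacher Complexity in the Worst Norm}

\begin{theorem}\label{th:worst}
Let $m,n\ge2$.
\begin{enumerate}
\item[(a)] For every norm and every sample,
$\AR_\cS(\cG^n)\le C_n\big(\mathfrak G_\cS(\cF)+\omega_n(m)\big)$, where
\[
\omega_n(m)=\begin{cases}m^{-1/2}&\text{if }n\le4,\\
m^{-1/2}\log m&\text{if }n=5,\\
m^{-2/(n-1)}&\text{if }n\ge6.\end{cases}
\]
\item[(b)] If $B_2\subset B\subset2B_2$, then $\AR_m(X)\le C/\sqrt{\log m}$.
\item[(c)] For every $0<\eta\le1$, there are a norm on $\Rset^d$ with
$d\le Cmn$ and $B_2\subset B\subset(1+\eta)B_2$, and a sample of size $m$,
such that
\[
\AR_\cS(\cG^n)\ge c\,\eta\,\e\,\frac{m^{-2/(n-1)}}{\sqrt n}.
\]
\end{enumerate}
The constants in (b) and (c) are absolute.
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:bumps}. The norms
in (c) have $\mathfrak G_\cS(\cF)\le2/\sqrt m$, so (a) is sharp for each
$n\ge6$. For $n\le4$, the order $m^{-1/2}$ is already attained by linear
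functions. Taking $n=\lceil\log m\rceil+1$ in (c) shows that (b) is sharp. It
also shows that a sample size nearly linear in the dimension can be needed
to reach complexity $c\eta\e/\sqrt{\log d}$.

\section{Adversarial Rademacher Complexity in a Given Norm}

\subsection{Norm Shattering}

The adversarial growth function of \cite{afm} counts the activation patterns
that occur at optimal perturbations. With equal output weights, the gradient
on a pattern $a\in\{0,1\}^N$ is proportional to $\sum_ja_jw_j$, and its dual
norm measures the adversary's gain. We count the patterns on which these
gains can be set independently.

\begin{definition}
A set $A\subset\{0,1\}^N$ is \emph{norm-shattered with margin $\delta$} if
there is a threshold $\theta$ with the following property. For every
$\sigma\in\{\pm1\}^A$, some $w_1,\dots,w_N\in B_*$ satisfy
\[
\sigma_a\Big(\Big\|\sum_ja_jw_j\Big\|_*-\theta\Big)\ge\delta
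\qquad\text{for all }a\in A.
\]
The \emph{norm-shattering dimension} $D_X(N)$ is the largest size of such a
set with $\delta=1/N$.
\end{definition}

For $N\ge2$ we have $1\le D_X(N)\le2^N$. Padding with zeros shows that if
$A\subset\{0,1\}^{N_0}$ is norm-shattered with margin $\delta$, then
$D_X(N)\ge|A|$ for all $N\ge\max(N_0,1/\delta)$.

\begin{theorem}\label{th:main}
There are absolute constants $C,c>0$ such that, for every normed space $X$
and all $m\ge1$, $n\ge2$,
\begin{equation}\label{eq:upper}
\AR_m(X)\le C\Big(\R_n(X^*)+\sqrt n\,\R_m(X)+n^2\sqrt{D_X(2n^2)/m}\Big).
\end{equation}
If $X$ is infinite-dimensional, then for all $m\ge1$, $N\ge2$,
\begin{equation}\label{eq:lower}
\AR_m(X)\ge c\,\e\,N^{-5}\min\Big(1,\sqrt{D_X(N)/m}\Big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:char}
Let $X$ be infinite-dimensional. If $X$ does not have nontrivial type, then
$\AR_m(X)\ge1/2$ for all $m$. If it does, then:
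\begin{enumerate}
\item[(a)] $\AR_m(X)=O((\log m)^{-c})$ for some $c>0$;
\item[(b)] the rate is polynomial if and only if $D_X(N)$ is bounded by a
polynomial in $N$;
\item[(c)] the rate is logarithmic if $D_X(N)\ge2^{N^c}$ for some $c>0$ and
all large $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from $\frac12\cF\subset\cG^2$ and \eqref{eq:linear}.
For (a), take $n=\lfloor\frac12\sqrt{\log m}\rfloor$ in \eqref{eq:upper} and
use $D_X(N)\le2^N$. If $D_X$ is polynomially bounded, take
$n=\lceil m^\alpha\rceil$ with $\alpha>0$ small. Conversely, a polynomial rate
and \eqref{eq:lower} with $m=D_X(N)$ give $N^{-5}=O(D_X(N)^{-c})$. This proves
(b). For (c), combine (a) with \eqref{eq:lower} for
$N=\lceil(\log_2m)^{1/c}\rceil$.
\end{proof}

The lower bound reflects actual overfitting. Lemma~\ref{lem:network} provides
$D_X(N)$ points, all labeled $+1$, and a fixed offset $\beta$. Under the
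uniform distribution on these points, every training set of size at most
$D_X(N)/2$ admits an $f\in\cG$ with three properties. The classifier
$f+\beta$ has robust margin at least $c\e N^{-5}$ on each training point, its
standard test error is zero, and its robust test error is at least $1/2$.

\subsection{Proof Sketch of Theorem~\ref{th:main}}

For the upper bound, we sample $n$ neurons to approximate the network
uniformly. Once the shadow in \eqref{eq:shadow} is fixed, the adversarial
output is a Lipschitz function of $n$ linear forms and contraction applies.
It remains to count shadows, which is done through $D_X$.

For the lower bound, the data point encodes a pattern $a$ and switches on
the neurons with $a_j=1$. The best attack then gains a multiple of
$\|\sum_ja_jw_j\|_*$. The difficulty is that the adversary can afford to flip
many switches. We therefore encode $a$ with an error-correcting code and add
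neurons that penalize violated parity checks. Other codewords are out of
reach, and flipping a switch without reaching one costs more than it gains.
Dvoretzky's theorem provides room for the switches in every
infinite-dimensional space. The details are in Appendices~\ref{app:upper}
and~\ref{app:lower}.

\section{Dimension-Independent Bounds and Euclidean Structure}

Two natural operations build new threat models from old ones. One can share
a budget among several blocks of the input, and one can impose linear
constraints on the perturbation. Only Euclidean norms keep a polynomial rate
under both.

\begin{theorem}\label{th:hilbert}
A real normed space $Z$ is an inner product space if and only if every
subspace of $\ell_2(Z)$ has a polynomial rate. If $Z$ is not an inner product
space, the subspace $X$ without a polynomial rate can be chosen so that
$\R_m(X)\le\sqrt{2/m}$ for all $m$.
\end{theorem}

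For the classical norms, the failures are exponential.

\begin{theorem}\label{th:classical}
Let $1<r<\infty$ and $p=r^*$.
\begin{enumerate}
\item[(a)] The space $\ell_r$ has a polynomial rate.
\item[(b)] If $r\ne2$, some subspace of $\ell_r$ has a logarithmic rate.
\item[(c)] The space $S_r$ has a polynomial rate if $p$ is an even integer,
and a logarithmic rate otherwise.
\end{enumerate}
For large $m$, the lower bounds $(\log m)^{-C_r}$ in (b) and (c) already hold
in a subspace of $\ell_r^d$ and for $d\times d$ matrices, respectively, with
$d\le m^3$.
\end{theorem}

We outline the lower bounds, which are proved in Appendix~\ref{app:norms}.
Any sign function $\sigma(b)$ of a word $b$ with $k$ letters can be written as
a product $U_L\cdots U_1=\sigma(b)I$ of $L=\mathrm{poly}(k)$ orthogonal
matrices, each of which reads one letter. The matrices are large. However,
the identity holds on every vector, so their size does not dilute the signal.

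The dual norm of a subspace is a quotient norm, and computing it is an energy
minimization problem. The square of a non-Euclidean norm has different
Hessians at two points. Choosing between these points sets a conductance to
one of two values. We arrange the conductances so that the energy is smaller
when $\phi_t$ is close to $U_t\phi_{t-1}$, and we impose $\phi_0=\phi_L$. The
minimum energy then reveals the sign of $U_L\cdots U_1$. A Euclidean norm has
a constant Hessian and offers no such switch.

\section{Conclusion}

Dual-norm regularization gives one-hidden-layer networks a
dimension-independent adversarial guarantee exactly when it gives one to
linear hypotheses. The sample size, however, is governed by the
norm-shattering dimension, and it can be exponentially larger.

Several points remain open. The exponents in Theorems~\ref{th:main}
and~\ref{th:classical} are not sharp, and at width five our bounds differ by
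a logarithm. Our lower bounds use worst-case samples, and we do not know how
the rates behave on typical data.

\begin{thebibliography}{99}\small
\bibitem{abch} N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler.
Scale-sensitive dimensions, uniform convergence, and learnability.
\emph{J. ACM} 44, 1997.
\bibitem{afm} P. Awasthi, N. Frank, M. Mohri. Adversarial learning guarantees
for linear hypotheses and neural networks. \emph{ICML}, 2020. arXiv:2004.13617.
\bibitem{barrington} D. Barrington. Bounded-width polynomial-size branching
programs recognize exactly those languages in $NC^1$. \emph{JCSS} 38, 1989.
\bibitem{barron} A. Barron. Universal approximation bounds for superpositions
of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{bf} D. Beaver, J. Feigenbaum. Hiding instances in multioracle
queries. \emph{STACS}, 1990.
\bibitem{bronshtein} E. Bronshtein. $\varepsilon$-entropy of convex sets and
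functions. \emph{Siberian Math. J.} 17, 1976.
\bibitem{cm} J. Cook, I. Mertz. Tree evaluation is in space
$O(\log n\cdot\log\log n)$. \emph{STOC}, 2024.
\bibitem{flm} T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost
spherical sections of convex bodies. \emph{Acta Math.} 139, 1977.
\bibitem{hanneke} S. Hanneke, A. Shaeiri. Adversarially robust PAC learning
with optimal VC rates. arXiv:2609.24260, 2026.
\bibitem{khim} J. Khim, P.-L. Loh. Adversarial risk bounds via function
transformation. arXiv:1810.09519, 2018.
\bibitem{kitaev} A. Kitaev, A. Shen, M. Vyalyi. \emph{Classical and Quantum
Computation}. AMS, 2002.
\bibitem{lt} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}.
Springer, 1991.
\bibitem{lww} Y. Li, R. Wang, D. Woodruff. Tight bounds for the subspace
sketch problem with applications. arXiv:1904.05543, 2019.
\bibitem{lw} Y. Li, D. Woodruff. On approximating functions of the singular
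values in a stream. \emph{STOC}, 2016.
\bibitem{maurer} A. Maurer. A vector-contraction inequality for Rademacher
complexities. \emph{ALT}, 2016.
\bibitem{maurey} B. Maurey. Type, cotype and $K$-convexity. In \emph{Handbook
of the Geometry of Banach Spaces}, vol.~2, 2003.
\bibitem{montasser} O. Montasser. Bagging robustly learns VC classes with
linear sample complexity. arXiv:2608.13514, 2026.
\bibitem{mhs} O. Montasser, S. Hanneke, N. Srebro. VC classes are
adversarially robustly learnable, but only improperly. \emph{COLT}, 2019.
\bibitem{mustafa} W. Mustafa, Y. Lei, M. Kloft. On the generalization analysis
of adversarial learning. \emph{ICML}, 2022.
\bibitem{pisier} G. Pisier. On the metric entropy of the Banach--Mazur
compactum. arXiv:1306.5325, 2013.
\bibitem{rv} O. Regev, T. Vidick. Bounds on dimension reduction in the nuclear
norm. arXiv:1901.09480, 2019.
\bibitem{schechtman} G. Schechtman. More on embedding subspaces of $L_p$ in
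$\ell_r^n$. \emph{Compositio Math.} 61, 1987.
\bibitem{schmidt} L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Madry.
Adversarially robust generalization requires more data. \emph{NeurIPS}, 2018.
\bibitem{szegedy} C. Szegedy et al. Intriguing properties of neural networks.
\emph{ICLR}, 2014.
\bibitem{talagrand} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic
Processes}. Springer, 2014.
\bibitem{tj} N. Tomczak-Jaegermann. The moduli of smoothness and convexity and
the Rademacher averages of trace classes $S_p$. \emph{Studia Math.} 50, 1974.
\bibitem{xiao22} J. Xiao, Y. Fan, R. Sun, Z.-Q. Luo. Adversarial Rademacher
complexity of deep neural networks. \emph{JMLR} 27, 2026. arXiv:2211.14966.
\bibitem{xiao24} J. Xiao, R. Sun, Q. Long, W. Su. Bridging the gap: Rademacher
complexity in robust and standard generalization. \emph{COLT}, 2024.
\bibitem{yang} L. F. Yang. Near-optimal bounds for sketching the Schatten
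norms. arXiv:2608.22247, 2026.
\bibitem{yin} D. Yin, K. Ramchandran, P. Bartlett. Rademacher complexity for
adversarially robust generalization. \emph{ICML}, 2019.
\end{thebibliography}

\appendix

\section{Upper Bounds}\label{app:upper}

Let $H(n,\delta)$ be the logarithm of the size of a smallest $\delta$-net of
the shadows in $\Rset^n$, for the Hausdorff distance induced by
$\frac1n\|\cdot\|_1$.

\begin{lemma}\label{lem:shadow}
For all $n\ge1$ and $\delta>0$,
\[
\AR_\cS(\cG)\le8\R_n(X^*)+\delta+\sqrt{2n}\,\R_\cS(\cF)
+3\sqrt{\frac{n+H(n,\delta)}m}.
\]
\end{lemma}

\begin{proof}
We begin with Maurey's sampling argument (see \cite{barron}). Let $f\in\cG$.
After adding a zero neuron, we may assume $\|u\|_1=1$. Draw $n$ independent
pairs $(\xi_k,v_k)$, each equal to $(\sgn u_j,w_j)$ with probability $|u_j|$.
Symmetrization and contraction give
\[
\E\sup_{x\in2B}\Big|f(x)-\frac1n\sum_k\xi_k(v_k\cdot x)_+\Big|
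\le4\,\E\sup_{x\in2B}\Big|\frac1n\sum_k\sigma_kv_k\cdot x\Big|\le8\R_n(X^*).
\]
By \eqref{eq:shadow}, $\tilde f$ is therefore within $8\R_n(X^*)+\delta$,
uniformly on $B\times\{\pm1\}$, of a function $\Phi_{u,K}(Wx,y)$ with
$u\in\{\pm1/n\}^n$, $W\in B_*^n$ and $K$ in the net.

Fix $(u,K)$. The map $z\mapsto\Phi_{u,K}(z,y)$ is $n^{-1/2}$-Lipschitz for the
Euclidean norm. Maurer's vector contraction inequality \cite{maurer} gives
\[
\E\sup_W\frac1m\sum_i\sigma_i\Phi_{u,K}(Wx_i,y_i)
\le\sqrt{\frac2n}\;\E\sup_W\frac1m\sum_{i,j}\sigma_{ij}\,w_j\cdot x_i
=\sqrt{2n}\,\R_\cS(\cF).
\]
The functions on the left are bounded by $2$. By the bounded differences
inequality, the supremum on the left is subgaussian about its mean with
variance proxy $4/m$. Maximizing over the $2^ne^{H(n,\delta)}$ pairs $(u,K)$
thus adds at most $\sqrt{8(n+H(n,\delta))/m}$.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{th:main}}

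The distance between $K_W$ and $K_{W'}$ equals
$\frac1n\max_{a\in[-1,1]^n}|h_W(a)-h_{W'}(a)|$. Let
$\Gamma=[-1,1]^n\cap\frac1n\mathbb Z^n$. On the cube, each $h_W$ takes values in
$[0,n]$ and is $1$-Lipschitz for $\ell_1$, and each point is within
$\ell_1$ distance $1/2$ of $\Gamma$. Hence two shadows whose support
functions differ by at most $2$ on $\Gamma$ are at distance at most $3/n$.

Let $F$ be the fat-shattering dimension of $\{h_W|_\Gamma\}$ at margin $1/4$.
By \cite{abch}, this class has a sup-norm cover of radius $1$ whose size has
logarithm at most $C(F+1)\log^2(n|\Gamma|)$. This quantity bounds $H(n,3/n)$.

To bound $F$, take a fat-shattered set and round its thresholds to the
nearest multiples of $1/4$. At least $F/(4n+1)$ of its points then share a
threshold and are shattered with margin $1/8\ge1/(2n^2)$. Form a list of
$2n^2$ vectors consisting of $n$ copies of each of $\pm w_j/n$. For
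$a\in\Gamma$, the vector $\sum_ja_jw_j$ is the sum of a sublist that depends
only on $a$. Thus $F\le(4n+1)D_X(2n^2)$, and $H(n,3/n)\le Cn^4D_X(2n^2)$.

Now apply Lemma~\ref{lem:shadow}. The term $3/n$ is absorbed because
$\R_n(X^*)\ge1/\sqrt{2n}$ by Khintchine's inequality. \qed

\subsection{Proof of Theorem~\ref{th:worst}(b)}

Since $\|w_j\|_2\le1$, the shadow $K_W$ lies in the ellipsoid $2W(B_2)$, whose
semiaxes satisfy $\sum_j\lambda_j^2\le4n$. The sum of this ellipsoid and the
unit ball lies in an ellipsoid with semiaxes $(2\lambda_j^2+2)^{1/2}$.
Comparing volumes, a maximal $2$-separated subset of $K_W$ has at most
$\prod_j(2\lambda_j^2+2)^{1/2}\le10^{n/2}$ points.

Round these points to $\Gamma$. The resulting set is within Euclidean
Hausdorff distance $3$ of $K_W$. Two shadows with the same rounded set are
therefore within $6/\sqrt n$ for $\frac1n\|\cdot\|_1$, so
\[
H(n,6/\sqrt n)\le10^{n/2}\,n\log(2n+1).
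\]
We also have $\R_n(X^*)\le2/\sqrt n$ and $\R_m(X)\le2/\sqrt m$. For large $m$,
apply Lemma~\ref{lem:shadow} with $n=\lfloor\frac12\log m\rfloor$, for which
$10^{n/2}\le m^{0.6}$. For bounded $m$, use $\AR_m(X)\le2$. \qed

\subsection{Proof of Theorem~\ref{th:worst}(a)}

Let $T$ be the set of pairs $(u,K)$ with $\|u\|_1\le1$ and
$K\subset[-1,1]^n$ nonempty, compact and convex. Give it the metric
$d_T=2\|u-u'\|_1+d_H(K,K')$, where $d_H$ is the Euclidean Hausdorff distance.
For $z,z'\in[-1,1]^n$,
\begin{equation}\label{eq:lip}
|\Phi_{u,K}(z,y)-\Phi_{u',K'}(z',y)|\le d_T\big((u,K),(u',K')\big)+\|z-z'\|_2.
\end{equation}
By Bronshtein's theorem \cite{bronshtein}, the convex subsets of the cube
have metric entropy at most $C_n\delta^{-(n-1)/2}$ at scale $\delta$. The same
bound then holds for $T$. Let $T_0$ be a smallest $\delta_0$-net of $T$, with
$\delta_0=m^{-2/(n-1)}$. Moving $(u,K_W)$ to $T_0$ costs at most $\delta_0$.

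Put $d_\cS(W,W')^2=\sum_i\|Wx_i-W'x_i\|_2^2$. By \eqref{eq:lip}, the process
$\sum_i\sigma_i\Phi_{u,K}(Wx_i,y_i)$ on $T_0\times B_*^n$ has subgaussian
increments for $\sqrt m\,d_T+d_\cS$. Generic chaining \cite{talagrand}, applied
to products of admissible partitions of the two factors, gives
\[
\AR_\cS(\cG^n)\le\delta_0
+\frac Cm\Big(\sqrt m\,\gamma_2(T_0,d_T)+\gamma_2(B_*^n,d_\cS)\Big).
\]
The metric $d_\cS$ is that of the Gaussian process
$\sum_{i,j}g_{ij}\,w_j\cdot x_i$. The majorizing measure theorem therefore gives
$\gamma_2(B_*^n,d_\cS)\le Cnm\,\mathfrak G_\cS(\cF)$. Finally, Dudley's bound gives
\[
\gamma_2(T_0,d_T)\le C_n\int_0^{C_n}\max(\delta,\delta_0)^{-(n-1)/4}\,d\delta
\le C_n\sqrt m\,\omega_n(m).
\]
Since $\delta_0\le C\omega_n(m)$, the claim follows. \qed

\section{Proof of Theorem~\ref{th:worst}(c)}\label{app:bumps}

Put $\theta=\sqrt\eta\,m^{-1/(n-1)}/800$ and $\delta=\theta^2/2\le\eta$.

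\medskip\noindent\textbf{The sample.}
Let $\Sigma$ be the set of unit vectors in $\Rset^n$ with all coordinates in
$[0,2/\sqrt n]$, and let a maximal $\theta$-separated subset of $\Sigma$ have
$M$ points. The cone $[0,1]\Sigma$ contains the cube
$[\frac1{2\sqrt n},\frac1{\sqrt n}]^n$. It is also covered by $2M/\theta$ balls
of radius $2\theta$, each of volume at most $(10\theta/\sqrt n)^n$. Hence
\[
M\ge\tfrac\theta2(20\theta)^{-n}\ge(800\theta)^{1-n}\ge m.
\]
We obtain $c_1,\dots,c_m\in\Sigma$ with $0\le c_i\cdot c_k\le1-\delta$ for
$i\ne k$. The sample consists of the points $x_i=(c_i,0)\in\Rset^d$, all
labeled $+1$.

\medskip\noindent\textbf{The norm.}
Normalized random sign vectors provide unit vectors $e_\sigma$,
$\sigma\in\{\pm1\}^m$, in dimension at most $Cm$, with
$|e_\sigma\cdot e_\tau|\le1/4$ for $\sigma\ne\tau$. Let $\alpha=(1+\delta)\e$ and
define the $n\times d$ matrices
\[
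W_\sigma=\big[\,\alpha I_n,\ \sqrt{1-\alpha^2}\;e_\sigma^\top\otimes I_n\,\big].
\]
Then $W_\sigma W_\sigma^\top=I_n$ and $W_\sigma x_i=\alpha c_i$. For
$\tau\ne\sigma$, the matrix $W_\sigma W_\tau^\top$ is a scalar of modulus at most
$1/2$ times $I_n$. Let $B$ be the convex hull of $B_2$ and all the points
$\pm(1+\delta)W_\tau^\top c_k$ with $\tau_k=-1$. Then
$B_2\subset B\subset(1+\delta)B_2$.

\medskip\noindent\textbf{The networks.}
The rows of $W_\sigma$ have dual norm at most $2$, so
$f_\sigma(x)=\frac1{2n}\sum_j((W_\sigma x)_j)_+$ belongs to $\cG^n$.

If $\sigma_i=-1$, the perturbation $s=-\alpha W_\sigma^\top c_i$ is admissible
and $W_\sigma(x_i+s)=0$. Thus $\tilde f_\sigma(x_i,1)=0$.

If $\sigma_i=1$, then $W_\sigma^\top c_i$ has inner product at most
$(1+\delta)\max(1-\delta,\frac12)\le1$ with each added point, so its dual norm is
$1$. Since $c_i\in\Sigma$, we have
$f_\sigma(x)\ge c_i\cdot W_\sigma x/(4\sqrt n)$. Therefore
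\[
\tilde f_\sigma(x_i,1)\ge\frac{\alpha-\e}{4\sqrt n}=\frac{\delta\e}{4\sqrt n}.
\]
Averaging over $\sigma$ gives $\AR_\cS(\cG^n)\ge\delta\e/(8\sqrt n)$. \qed

\section{Proof of the Lower Bound in Theorem~\ref{th:main}}\label{app:lower}

Let $A\subset\{0,1\}^N$ be nonempty and norm-shattered with margin $1/N$,
threshold $\theta$ and vectors $w_j^\sigma$. Note that $\theta\ge1/N$. Write
$w^\sigma(a)=\sum_ja_jw_j^\sigma$, and choose $s_{\sigma,a}\in B$ with
\[
w^\sigma(a)\cdot s_{\sigma,a}\ge\|w^\sigma(a)\|_*-\frac1{2N}.
\]
Put $M=8N$. A \emph{gate map} is a linear map $g:X\to\Rset^{M+1}$ such that:
\begin{enumerate}
\item[(G1)] $\|g(x)\|_2\le\|x\|$ for all $x$;
\item[(G2)] $g(s_{\sigma,a})=0$ for all $\sigma$ and $a$;
\item[(G3)] each $z$ with $\|z\|_2\le1/3$ equals $g(x)$ for some $x\in B$ at
which all the $w_j^\sigma$ vanish.
\end{enumerate}

\begin{lemma}\label{lem:gate}
If $X$ is infinite-dimensional, a gate map exists.
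\end{lemma}

\begin{proof}
Let $E$ be the span of the finitely many $w_j^\sigma$. Choose a finite set
$T\subset B$ that contains all the $s_{\sigma,a}$ and satisfies
$\max_{s\in T}w\cdot s\ge0.9\|w\|_*$ for $w\in E$. The annihilator of $T$ in
$X^*$ is infinite-dimensional. By Dvoretzky's theorem, it contains
$g_0,\dots,g_M$ with
\[
0.9\|\alpha\|_2\le\Big\|\sum_i\alpha_ig_i\Big\|_*\le\|\alpha\|_2
\qquad\text{for all }\alpha\in\Rset^{M+1}.
\]
The map $g=(g_0,\dots,g_M)$ satisfies (G1) and (G2).

Let $w\in E$ and $h=\sum_i\alpha_ig_i$. Testing on $T$ gives
$\|w+h\|_*\ge0.9\|w\|_*$. Hence $\|h\|_*\le(1+1/0.9)\|w+h\|_*$ and
$\|\alpha\|_2\le2.5\|w+h\|_*$. For $\|z\|_2\le1/3$, the functional
$w+h\mapsto\alpha\cdot z$ is thus well defined and has norm less than $1$ on a
finite-dimensional subspace of $X^*$. By Helly's lemma, it is evaluation at a
point of $B$. This proves (G3).
\end{proof}

\begin{lemma}\label{lem:network}
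Suppose a gate map exists. There are points $x_a\in B$, $a\in A$, and numbers
$\beta\ge\gamma=c\e N^{-5}$ with the following property. For every
$\sigma\in\{\pm1\}^A$, some $f\in\cG$ satisfies
\[
f(x_a)=0\quad\text{and}\quad\sigma_a\big(\tilde f(x_a,1)+\beta\big)\ge\gamma
\qquad\text{for all }a\in A.
\]
\end{lemma}

\begin{proof}
\textbf{The code.} Under a uniformly random linear map $\F_2^N\to\F_2^M$, a
fixed nonzero vector has an image of weight at most $M/4$ with probability at
most $e^{-M/8}<2^{-N}$. So there is a linear code $a\mapsto c(a)\in\{0,1\}^M$ of
minimum distance greater than $M/4$. After permuting coordinates and changing
the basis of messages, we may assume $c(a)_j=a_j$ for $j\le N$. Let
$\mathcal I$ be a family of at most $M$ parity checks defining the code, and put
\[
\Psi(t)=\sum_{i=1}^M\dist(t_i,\{0,1\})
+\sum_{I\in\mathcal I}\dist\Big(\sum_{i\in I}t_i,\{0,2,\dots,M\}\Big),
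\qquad t\in\Rset^M.
\]
This function vanishes on codewords. If $\Psi(t)<1/4$, then $t$ is at $\ell_1$
distance less than $1/4$ from some $c'\in\{0,1\}^M$. Every check sum of $c'$ is
then within $1/2$ of an even integer, so $c'$ is a codeword.

\medskip\noindent\textbf{The network.} Use (G3) to choose $x_a$ with
$g(x_a)=\frac15(1,c(a)/\sqrt M)$. Write $g(x)=(z_0,\dots,z_M)$. When $z_0>0$,
set $t_i=\sqrt M\,z_i/z_0$ and
\[
F_\sigma(x)=z_0\Psi(t)+\sum_{j=1}^N\Big[
\Big(z_0\big(t_j-\tfrac12\big)+\frac{w_j^\sigma\cdot x}N\Big)_+
-\Big(z_0\big(t_j-\tfrac12\big)\Big)_+\Big].
\]
Each of the at most $2M$ terms of $\Psi$ is a piecewise linear function of a
sum $\tau=\sum_{i\in I}t_i$. It is a combination, with coefficients of modulus at
most $2$, of at most $M+2$ functions $(\pm(\tau-k))_+$ with $0\le k\le M$.
Moreover, $z_0(\tau-k)=\sqrt M\sum_{i\in I}z_i-kz_0$ is a linear form in $x$, of
dual norm at most $2M$ by (G1). Hence, on $\{z_0>0\}$, the function
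$F_\sigma/(C_0N^3)$ agrees with a member of $\cG$, for an absolute constant $C_0$.
Clearly $F_\sigma(x_a)=0$.

\medskip\noindent\textbf{The attack.} Let $x=x_a+s$ with $\|s\|\le\e$, and
write $g(s)=(e_0,e')$. Then $z_0\ge4/25$ and
$|w_j^\sigma\cdot x|=|w_j^\sigma\cdot s|\le\e$. Also,
\[
\|t-c(a)\|_2=\frac{\sqrt M}{z_0}\Big\|e'-\frac{e_0\,c(a)}{\sqrt M}\Big\|_2
\le\frac{\sqrt{2M}\,\e}{z_0}\le\frac{\sqrt{2M}}4.
\]
If $\Psi(t)\ge1/4$, then $F_\sigma(x)\ge1/25-\e\ge0$.

If $\Psi(t)<1/4$, the codeword $c'$ near $t$ satisfies
$\|c'-c(a)\|_2\le\sqrt{2M}/4+1/4<\sqrt M/2$, so $c'=c(a)$. For $j\le N$, the
number $z_0(t_j-\frac12)$ then has the sign of $2a_j-1$ and modulus at least
$z_0/4\ge\e$. It follows that
\[
F_\sigma(x)=z_0\Psi(t)+\frac1N\,w^\sigma(a)\cdot s.
\]
In both cases, $F_\sigma(x)\ge-\frac\e N\|w^\sigma(a)\|_*$. By (G2), the choice
$s=-\e s_{\sigma,a}$ has $\Psi(t)=0$. Therefore
\[
0\le\tilde F_\sigma(x_a,1)+\frac\e N\|w^\sigma(a)\|_*\le\frac\e{2N^2}.
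\]
The lemma follows with $f=F_{-\sigma}/(C_0N^3)$, $\beta=\e\theta/(C_0N^4)$ and
$\gamma=\e/(2C_0N^5)$.
\end{proof}

To prove \eqref{eq:lower}, take $|A|=D=D_X(N)$ and label every point $+1$. The
fixed offset $\beta$ does not affect Rademacher averages. If $m\le D$, any $m$
of the points give complexity at least $\gamma$. If $m>D$, use each point at
least $\lfloor m/D\rfloor\ge m/(2D)$ times. Khintchine's inequality then gives
complexity at least $\frac\gamma mD\sqrt{m/(4D)}=\frac\gamma2\sqrt{D/m}$. \qed

\section{Proofs of Theorems~\ref{th:hilbert} and~\ref{th:classical}}
\label{app:norms}

Throughout, $1<p<\infty$ and $r=p^*$.

\subsection{The Polynomial Cases}\label{app:poly}

The spaces considered here have nontrivial type. By \eqref{eq:upper} with
$n=\lceil m^\alpha\rceil$, it suffices to bound $D_X$ by a polynomial.

Suppose that $X$ is an inner product space and $p=2$, or that $X=S_r$ and $p$
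is even. Then $\|\sum_ja_jw_j\|_*^p$ is a homogeneous polynomial of degree $p$
in $a$. The functions $a\mapsto\|\sum_ja_jw_j\|_*^p-\theta^p$ thus lie in a
vector space of dimension at most $N^p+1$. Their signs cannot shatter more
points than this, so $D_X(N)\le N^p+1$.

For $X=\ell_r$ we sample coordinates, as in \cite{schechtman}. Let
$v_i=(w_{1i},\dots,w_{Ni})$, so that $\sum_i\|v_i\|_p^p\le N$. Let $v$ equal
$v_i/\|v_i\|_p$ with probability $\|v_i\|_p^p/N$, and zero with the remaining
probability. Then $v\in[-1,1]^N$ and
\[
\Big\|\sum_ja_jw_j\Big\|_p^p=N\,\E|a\cdot v|^p.
\]
By Hoeffding's inequality and a union bound, some list of $N^{C_p}$ samples of
$v$, rounded to multiples of $N^{-C_p}$, determines these numbers within
$N^{-p}/2$ for all $a\in\{0,1\}^N$. Two labelings of a norm-shattered set give
numbers that differ by at least $(2/N)^p$ for some $a$, so they have different
lists. Counting lists gives $D_X(N)\le N^{C_p}$.

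\subsection{Short Programs for Arbitrary Functions}

\begin{lemma}\label{lem:program}
Let $k,Q\ge2$. There are a finite set $\Omega$, an integer $L\ge k$,
orthonormal bases $\cB_1,\dots,\cB_L$ of $\Rset^\Omega$ and indices
$i(1),\dots,i(L)\in[k]$ with the following property. For every
$\sigma:[Q]^k\to\{\pm1\}$, there are matrices $U_t(j)$, for $t\in[L]$ and
$j\in[Q]$, that are diagonal in $\cB_t$ with entries $\pm1$ and satisfy
\[
U_L\cdots U_1=\sigma(b)I\quad\text{for all }b\in[Q]^k,
\qquad\text{where }U_t=U_t(b_{i(t)}).
\]
One can arrange either of the following:
\begin{enumerate}
\item[(i)] $L$ depends only on $k$, and $\log|\Omega|\le C_kQ$;
\item[(ii)] if $Q=2$, then $L\le12k^3$ and $|\Omega|\le4k^24^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take $\Omega=\F_q^v$, with $q$ a power of two, and an encoding
$\iota(b)=\sum_i\iota_i(b_i)\in\Omega$. We need every function
$[Q]^k\to\F_q$ to have the form $P\circ\iota$ for a polynomial $P$ of total
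degree at most $q-2$.

For (i), let $v=kQ$, let $\iota$ be the one-hot encoding, and let $q$ be the
least power of two with $q\ge k+2$. The indicator of each word is then a
monomial of degree $k$.

For (ii), let $h=\lceil\log_2k\rceil$, $q=4^h$ and $v=\lceil k/h\rceil\le2^h$.
Let $H\subset\F_q$ be an $\F_2$-subspace of dimension $h$. Identify $[2]^k$ with
$\F_2^k$, and let $\iota$ be an injective $\F_2$-linear map into $H^v$.
Interpolation on $H^v$ needs degree at most $v(2^h-1)\le q-2$. Also $q\le4k^2$
and $|\Omega|\le4^{k+h}\le4k^24^k$.

Fix a nontrivial additive character $\chi:\F_q\to\{\pm1\}$, and choose $P$ with
$\chi(P(\iota(b)))=\sigma(b)$. For $\beta\in\Omega$ and $\xi\in\F_q^\times$, define
\[
T_\beta e_y=e_{y+\beta},\qquad \Delta_\xi e_y=\chi(P(\xi y))\,e_y .
\]
In characteristic two,
$T_{\beta/\xi}\Delta_\xi T_{\beta/\xi}\,e_y=\chi(P(\beta+\xi y))\,e_y$. Since
$\sum_{\xi\ne0}\xi^j=0$ for $1\le j\le q-2$, and $q-1$ is odd, we have
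$\sum_{\xi\ne0}P(\beta+\xi y)=P(\beta)$ for every $y$. Consequently,
\[
\prod_{\xi\ne0}T_{\beta/\xi}\Delta_\xi T_{\beta/\xi}=\chi(P(\beta))\,I.
\]
Set $\beta=\iota(b)$ and factor $T_{\beta/\xi}=\prod_iT_{\iota_i(b_i)/\xi}$. This
gives $L=(q-1)(2k+1)$ factors, each depending on at most one letter. The
translations are diagonal in the basis of characters of $\Omega$, and the
$\Delta_\xi$ are diagonal in the standard basis. All their eigenvalues are
$\pm1$.
\end{proof}

We say that $X$ \emph{separates $[Q]^k$ with gap $\Delta$} if there is a number
$\Theta$ with the following property. For each $\sigma:[Q]^k\to\{\pm1\}$, there
are $w_{i,j}\in B_*$ such that every $w(b)=\sum_iw_{i,b_i}$ lies in $B_*$ and
\[
\sigma(b)\big(\|w(b)\|_*^p-\Theta\big)\ge\Delta.
\]
It is equivalent to require this with $-\sigma(b)$ in place of $\sigma(b)$. The
function $x^p$ is $p$-Lipschitz on $[0,1]$. So the one-hot encodings of the
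words are norm-shattered with margin $\Delta/p$, and
\begin{equation}\label{eq:sep}
D_X(N)\ge Q^k\qquad\text{whenever }N\ge\max(kQ,\,p/\Delta).
\end{equation}

\subsection{Evaluating a Program with a Quotient Norm}

\begin{lemma}\label{lem:switch}
Fix $k,Q,L,\Omega$ as in Lemma~\ref{lem:program}, and put $d=4L|\Omega|$ and
$J=dQ^k$. Let $y_0,y_1,v$ lie in the unit ball of a finite-dimensional normed
space $Y$, and define
\[
\psi_i(z)=\|y_i+zv\|^p+\|y_i-zv\|^p-2\|y_i\|^p\qquad(i=0,1).
\]
Let $0<\kappa_0<\kappa_1$ and $0<\delta\le1$, and put
$\rho=\frac{\sqrt{\kappa_1}-\sqrt{\kappa_0}}{\sqrt{\kappa_1}+\sqrt{\kappa_0}}$
and $\zeta=\rho^L$. Suppose that
\begin{equation}\label{eq:switch}
|\psi_i(z)-\kappa_iz^2|\le\zeta\kappa_iz^2\qquad\text{for }|z|\le\delta,\ i=0,1.
\end{equation}
Then some subspace $X$ of $\ell_r^d(Y^*)$ separates $[Q]^k$ with gap
\[
\Delta=\frac{c_p\,\zeta\sqrt{\kappa_0\kappa_1}\,\delta^2}{L\log J}.
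\]
\end{lemma}

\begin{proof}
\textbf{The space.} An \emph{edge} is a triple $e=(t,\omega,\nu)$ with
$t\in[L]$, $\omega\in\cB_t$ and $\nu\in\{\pm1\}$. Each edge indexes two
coordinates of $\ell_p^d(Y)$. For
$\phi=(\phi_0,\dots,\phi_L)\in(\Rset^\Omega)^{L+1}$, put
$z_e(\phi)=\omega\cdot(\phi_t-\nu\phi_{t-1})$. Define
\[
V=\big\{\big(z_e(\phi)v,\,-z_e(\phi)v\big)_e:\ \phi_0=\phi_L=0\big\},
\qquad X=V^\perp.
\]
Then $X^*=\ell_p^d(Y)/V$. This space does not depend on $\sigma$.

\medskip\noindent\textbf{The weights.} Fix $\sigma$ and put
$\Lambda=\sqrt{2\log J}$. There is a $g\in\{\pm1\}^\Omega$ such that
\begin{equation}\label{eq:flat}
|\omega\cdot U_{t-1}\cdots U_1g|\le\Lambda
\qquad\text{for all }b,\ t\text{ and }\omega\in\cB_t.
\end{equation}
Indeed, by Hoeffding's inequality, a random $g$ violates each of these $J/4$
conditions with probability at most $2/J$.

Let $\tau=\delta/(4\Lambda)$ and $\phi^0=(\tau g,0,\dots,0,\tau g)$. Given $b$,
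set $c_e=1$ if $U_t\omega=\nu\omega$, and $c_e=0$ otherwise. Define
\[
w(b)=\big(y_{c_e}+z_e(\phi^0)v,\ y_{c_e}-z_e(\phi^0)v\big)_e .
\]
Grouping the edges by the value of $i(t)$ writes $w(b)=\sum_iw_{i,b_i}$. By
\eqref{eq:flat} and $g=\pm U_L\cdots U_1g$, we have $|z_e(\phi^0)|\le1$. Hence
$w(b)$ and all the $w_{i,j}$ have norm at most $2d^{1/p}$.

For each pair $(t,\omega)$, exactly one of its two edges has $c_e=1$. The
quotient norm is therefore given by
\begin{equation}\label{eq:energy}
\|w(b)\|_*^p=2L|\Omega|\big(\|y_0\|^p+\|y_1\|^p\big)+\cE(b),\qquad
\cE(b)=\min_{\phi_0=\phi_L=\tau g}\ \sum_e\psi_{c_e}(z_e(\phi)).
\end{equation}

\medskip\noindent\textbf{The quadratic problem.} Let $\cE_2(b)$ be the same
minimum with $\kappa_iz^2$ in place of $\psi_i(z)$. Its objective is
\[
\sum_{t=1}^L\Big(\kappa_1\|\phi_t-U_t\phi_{t-1}\|_2^2
+\kappa_0\|\phi_t+U_t\phi_{t-1}\|_2^2\Big).
\]
Write $s=\sigma(b)$. The substitution $\phi_t=U_t\cdots U_1\phi_t'$ removes the
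matrices and gives the boundary values $\phi_0'=\tau g$ and $\phi_L'=s\tau g$.
The stationarity equations are
\[
(\kappa_1-\kappa_0)(\phi'_{t-1}+\phi'_{t+1})=2(\kappa_1+\kappa_0)\phi'_t
\qquad(0<t<L),
\]
with characteristic roots $\rho$ and $1/\rho$. The minimizer is thus
\[
\phi_t^*=\tau\lambda_t\,U_t\cdots U_1g,\qquad
\lambda_t=\frac{\rho^t+s\rho^{L-t}}{1+s\rho^L}\in[-1,1].
\]
Summation by parts leaves two equal boundary terms, and so
\begin{equation}\label{eq:quadratic}
\cE_2(b)=2\tau^2|\Omega|\big(\kappa_1+\kappa_0-(\kappa_1-\kappa_0)\lambda_1\big)
=\cE_0\,\frac{1-s\zeta}{1+s\zeta},\qquad
\cE_0=4\sqrt{\kappa_0\kappa_1}\,\tau^2|\Omega|.
\end{equation}

\medskip\noindent\textbf{Comparison.} Let $z_e^*=z_e(\phi^*)$. By
\eqref{eq:flat}, $|z_e^*|\le2\tau\Lambda=\delta/2$. Using $\phi^*$ in
\eqref{eq:energy} gives $\cE(b)\le(1+\zeta)\cE_2(b)$.

For the reverse inequality, we claim that
\[
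\psi_{c_e}(z)\ge(1-\zeta)\kappa_{c_e}\big(2z_e^*z-(z_e^*)^2\big)
\qquad\text{for all real }z.
\]
For $|z|\le\delta$, this follows from \eqref{eq:switch}. For $|z|>\delta$, note
that $\psi_i$ is even, convex and zero at the origin. Hence
$\psi_i(z)\ge(1-\zeta)\kappa_i\delta|z|$, which suffices because
$\delta\ge2|z_e^*|$.

By optimality of $\phi^*$, every feasible $\phi$ satisfies
$\sum_e\kappa_{c_e}z_e^*z_e(\phi)=\cE_2(b)$. Summing the claim over the edges
gives $\cE(b)\ge(1-\zeta)\cE_2(b)$. With \eqref{eq:quadratic}, we obtain
\[
\cE(b)\le(1-\zeta)\cE_0\ \text{ if }\sigma(b)=1,\qquad
\cE(b)\ge(1+\zeta)\cE_0\ \text{ if }\sigma(b)=-1.
\]
After all the weights are divided by $2d^{1/p}$, the gap is
$\zeta\cE_0/(2^pd)$, which has the stated form.
\end{proof}

\subsection{Proof of Theorem~\ref{th:hilbert}}

If $Z$ is an inner product space, so is every subspace of $\ell_2(Z)$, and
Appendix~\ref{app:poly} applies.

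Otherwise, by the Jordan--von Neumann theorem, $Z$ has a two-dimensional
subspace $E$ that is not Euclidean. The convex function
$\varphi=\|\cdot\|_{E^*}^2$ is then not a quadratic form. By Alexandrov's
theorem, at almost every $y$ there is an expansion
\[
\varphi(y+h)=\varphi(y)+\nabla\varphi(y)\cdot h+A_y(h)+o(\|h\|^2),
\]
with $A_y$ a positive semidefinite quadratic form. Taking $h$ parallel to $y$
shows that $A_y(y)=\varphi(y)$. If $A_y$ were the same at all such points of the
unit ball, then $\varphi$ would be a quadratic form, by density and
homogeneity. So there are $y_0,y_1$ in the unit ball of $E^*$, and a vector
$v'$ of norm at most $1/2$, with $A_{y_0}(v')<A_{y_1}(v')$.

Take $p=2$, $Y=E^*\oplus_2\Rset$ and $v=(v',1/2)$. Then
$\psi_i(z)=\kappa_iz^2+o(z^2)$ with $\kappa_i=2A_{y_i}(v')+1/2$, so
$0<\kappa_0<\kappa_1$.

Fix $k$ and use Lemma~\ref{lem:program}(i). Since $L$ does not depend on $Q$,
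condition \eqref{eq:switch} holds with some $\delta>0$ independent of $Q$. Also
$\log J\le C_kQ$. Lemma~\ref{lem:switch} gives a space $X_{k,Q}$ that separates
$[Q]^k$ with gap at least $c_k/Q$, where $c_k$ may depend on $E$. As
$Y^*=E\oplus_2\Rset$ embeds isometrically in $E\oplus_2E$, the space $X_{k,Q}$
is a subspace of a finite $\ell_2$-sum of copies of $E$.

Let $X\subset\ell_2(E)\subset\ell_2(Z)$ be the $\ell_2$-sum of all the $X_{k,Q}$.
Each $X_{k,Q}^*$ embeds isometrically in $X^*$. By \eqref{eq:sep},
\[
D_X(\lceil C_kQ\rceil)\ge Q^k\qquad\text{for all }k,Q\ge2.
\]
No polynomial bounds $D_X$. By Corollary~\ref{cor:char}, $X$ does not have a
polynomial rate. Finally, by John's theorem, the norm of $E$ is within a factor
$\sqrt2$ of a Euclidean norm. The same is then true of $X$, which gives
$\R_m(X)\le\sqrt{2/m}$. \qed

\subsection{Proof of Theorem~\ref{th:classical}}

Part (a) and the even case of (c) were proved in Appendix~\ref{app:poly}. For
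the remaining cases we use Lemma~\ref{lem:program}(ii). It suffices to separate
$[2]^k$ with gap $k^{-C_p}$ for all large $k$. Indeed, \eqref{eq:sep} then gives
$D_X(N)\ge2^{N^{c_p}}$ for large $N$, and Corollary~\ref{cor:char}(c) applies.

\medskip\noindent\textbf{Subspaces of $\ell_r$.}
Let $p\ne2$, $Y=\Rset$ and $v=1$. For $y_i>0$ and $|z|\le y_i/2$, Taylor's
formula gives
\[
\psi_i(z)=\kappa_iz^2\big(1+O_p(z^2/y_i^2)\big),\qquad
\kappa_i=p(p-1)y_i^{p-2}.
\]
Take $\{y_0,y_1\}=\{1,L^{-2/|p-2|}\}$, ordered so that $\kappa_1/\kappa_0=L^2$.
Then
\[
\zeta=\Big(\frac{L-1}{L+1}\Big)^L\ge\frac19,\qquad
\sqrt{\kappa_0\kappa_1}\ge\frac{p(p-1)}L,
\]
and \eqref{eq:switch} holds with $\delta=c_pL^{-2/|p-2|}$. We have $L\le12k^3$
and $\log J\le Ck$. For large $k$, Lemma~\ref{lem:switch} therefore gives a
subspace $X_k\subset\ell_r^{4L|\Omega|}$ with gap at least $k^{-C_p}$. The
$\ell_r$-sum of the $X_k$ is the required subspace of $\ell_r$.

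\medskip\noindent\textbf{Schatten classes.}
Suppose that $p$ is not an even integer, and let $k>p/2$. We use a cyclic
version of the clock construction \cite{kitaev}. With $E_{s,t}$ the
$L\times L$ matrix units and indices taken modulo $L$, put
\[
w(b)=\sum_{t=1}^L\big(E_{t,t}\otimes I-E_{t+1,t}\otimes U_t\big)=I-\mathcal U
\ \in S_p=S_r^*.
\]
Grouping terms by $i(t)$ writes $w(b)=\sum_iw_{i,b_i}$. The matrices $w(b)$ and
$w_{i,j}$ have operator norm at most $2$, so their $S_p$ norms are at most
$2(L|\Omega|)^{1/p}$.

The matrix $\mathcal U$ is orthogonal. Conjugate it by the block diagonal
matrix with blocks $U_{t-1}\cdots U_1$. The result is a direct sum of $|\Omega|$
cyclic shifts of length $L$, each with one entry replaced by $\sigma(b)$. Its
eigenvalues are the $L$-th roots of $\sigma(b)$, each with multiplicity
$|\Omega|$. Let $a_j=a_{-j}$ be the Fourier coefficients of
$\vartheta\mapsto|1-e^{i\vartheta}|^p$. Since $w(b)$ is normal,
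\begin{equation}\label{eq:alias}
\frac{\|w(b)\|_{S_p}^p}{L|\Omega|}
=\frac1L\sum_{\lambda^L=\sigma(b)}|1-\lambda|^p
=\sum_{j\in\mathbb Z}\sigma(b)^j\,a_{jL}.
\end{equation}
For $j>p/2$, Cauchy's beta integral and the reflection formula give
\[
a_j=\frac{(-1)^j\,\Gamma(p+1)}{\Gamma(\frac p2+j+1)\,\Gamma(\frac p2-j+1)}
=-\frac{\Gamma(p+1)\sin(\pi p/2)}\pi\cdot
\frac{\Gamma(j-\frac p2)}{\Gamma(j+\frac p2+1)}.
\]
As $\sin(\pi p/2)\ne0$, these coefficients have a common sign and are of exact
order $j^{-p-1}$. The two possible values of \eqref{eq:alias} therefore differ by
\[
4\sum_{j\ge1\text{ odd}}|a_{jL}|\ge c_pL^{-p-1}.
\]
Dividing the weights by $2(L|\Omega|)^{1/p}$ gives a gap of at least $k^{-C_p}$
for large $k$.

\medskip\noindent\textbf{Finite dimensions.}
Take $k=\lceil\log_2m\rceil$. The shattered set has at least $m$ elements, with
$N\le(\log m)^{C_p}$ and $L|\Omega|\le Cm^2\log^5m$. Infinite dimension was used
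in Appendix~\ref{app:lower} only to obtain a gate map, and here one is explicit.

For (b), the space $\ell_r^{d'}$ with $d'=O_r(M^{\max(1,r/2)})$ has an
$(M+1)$-dimensional subspace $X'$ within a factor $2$ of Euclidean \cite{flm}.
Use $X_k\oplus_rX'$, and let $g$ read the Euclidean coordinates of the second
summand. For (c), append a diagonal block of size $M+1$, and let $g$ read its
first row. In both cases, the weights and the vectors $s_{\sigma,a}$ can be taken
to be supported on the first block, so (G1)--(G3) hold. The total size is at
most $m^3$ for large $m$, and Lemma~\ref{lem:network} gives complexity at least
$c\e N^{-5}\ge(\log m)^{-C_r}$. \qed

\end{document}
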